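\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Rounding and Optimization over the\\ Intersection of Two Matroids in Parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to round a fractional point in the intersection of two matroid polytopes on $n$ elements using few rounds of rank queries.

We give a randomized algorithm with $\poly(\log n,1/\eps)$ rounds and polynomial work. It returns a common independent set and preserves every marginal up to a factor $1-\eps$. Outside an event of probability $n^{-10}$, every non-negative linear function of the set, scalar or positive semidefinite, obeys a Chernoff-type bound for relative deviation $\eps$. The exponent is smaller than that of independent sampling by a $\poly(\log n,1/\eps)$ factor. The earlier algorithms with guarantees of this kind for two general matroids are sequential.

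We give two applications, both in polylogarithmically many rounds for fixed $\eps$. The first is a $1-\eps$ approximation, in expectation, for weighted matroid intersection with packing and covering constraints whose right-hand sides are at least a polylogarithmic multiple of their coefficients. The covering constraints are met up to a factor $1-\eps$. The second partitions the ground set into $(1+\eps)\chi+\poly(\log n,1/\eps)$ common independent sets, provided each matroid alone can be partitioned into $\chi$ independent sets.
\end{abstract}

\section{Introduction}

Many algorithms for optimization over matroids have two parts: they solve a continuous relaxation, and they round the solution to an independent set. Pipage rounding and swap rounding~\cite{CCPV11,CVZ10} do the second part for one matroid. They preserve marginals and satisfy Chernoff bounds, so the rounded set nearly satisfies any side constraints with small coefficients that the fractional point satisfied. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ11} extended these two properties to the intersection of two matroids, which includes bipartite matchings, branchings and rainbow forests. Here one must give up an $\eps$ fraction of the marginals: on a long even cycle with all values $1/2$, exact marginals force a choice between the two perfect matchings. Their algorithm has been used for problems with many budgets, and for coloring matroid intersections~\cite{AMPSZ26}.

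The first part can often be done in parallel. Ene, Nguyen and Vladu~\cite{ENV19} maximize the multilinear extension of a submodular function in polylogarithmically many adaptive rounds, subject either to a matroid or to packing constraints. Their matroid algorithm is not a parallel algorithm in its use of the matroid, and it leaves the fractional solution to be rounded sequentially. The concurrent algorithms of~\cite{BRS19,CQ19} find a fractional solution with few rounds of rank or span queries, and they too rely on sequential rounding. Chekuri and Quanrud~\cite[Remark 1.4]{CQ19} ask for which matroids two independent sets can be merged randomly in parallel.

The difficulty is that an exchange in a general matroid changes which exchanges are available next. With two matroids, the exchanges must also be chained into alternating paths that are valid in both. Parallel algorithms are known for rounding flows in explicit graphs~\cite{Coh95} and for intersecting linear matroids~\cite{NSV94}. For general matroids, Blikstad and Tu~\cite{BT25} give parallel algorithms for finding a large common independent set, and the exact problem requires $\widetilde\Omega(n^{1/3})$ rounds of polynomially many rank queries~\cite{CCK21}. These results give no control over the distribution of a solution for two general matroids. Recent work on one matroid reduces the total number of queries~\cite{KT24,Ter26}. Contention resolution with concentration~\cite{AAMPZ26} handles several matroids, but it loses a constant factor in the marginals.

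\subsection{Our techniques and contributions}

We give a parallel rounding algorithm for two general matroids. It performs no exchanges. It keeps one point in each matroid polytope, moves each point by a random walk, and couples the walks so that the two points stay close.

To move in one polytope, we write the current point as the expected output of the Greedy algorithm on weights perturbed by Gaussian noise. Revealing a little of the noise changes the conditional expectation. This change has mean zero and cannot leave the polytope. To first order it is a Gaussian vector multiplied by a matrix that has the sign pattern of a graph Laplacian.

Such a matrix allows motion in about half of all directions. For two matroids, this count alone gives no common direction. Our main lemma shows that, for every $T$, there is a subspace containing an $\Omega(1/T)$ fraction of the directions in which both walks can move with relative disagreement $O(1/T)$. Rounding then takes about $T\log n$ units of time. The disagreements have mean zero, so it is their variances that add up, to about $(\log n)/T$. A polylogarithmic $T$ makes this negligible.

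Several ingredients have earlier sources. Rounding by a Gaussian walk, with a dimension count to show progress, follows~\cite{LM15,Ban19}. Smoothing a linear optimization oracle with Gaussian noise is standard~\cite{ALST14}, and revealing the noise gradually is in the spirit of stochastic localization~\cite{Eld13}. Cutting long alternating paths is the idea behind~\cite{CVZ11}. We find the weights by an ascending auction~\cite{KC82}, and our first and last steps are sampling arguments in the style of Karger~\cite{Kar98}. Our solver for the relaxation combines Young's algorithm~\cite{You01} with the idea from~\cite{ENV19} of evaluating the gradient at a future point.

\subsection{Our results}

Throughout, $M_1$ and $M_2$ are matroids on $V=[n]$, $n\ge2$, given by rank oracles. Their independence polytopes are $P_1$ and $P_2$, and $\eps\in(0,1/2)$.

\begin{theorem}\label{thm:round}
There is a number $K=\poly(\log n,1/\eps)$ and a randomized algorithm that, given $x\in P_1\cap P_2$, returns a common independent set $I$ with the following properties:
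\begin{itemize}
\item The parallel time and the number of rounds of rank queries are at most $K$, and the work is $\poly(n,1/\eps)$;
\item $(1-\eps)x_i\le\Pr[i\in I]\le x_i$ for every $i$;
\item There is an event $\mathcal G$ of probability at least $1-n^{-10}$ such that, for all $d\times d$ matrices $0\preceq Z_1,\dots,Z_n\preceq\I$ and all $\mu\ge\|\sum_i x_iZ_i\|$,
\[
\Pr\Big[\mathcal G\ \text{ and }\ \Big\|\sum_{i\in I}Z_i-\sum_{i}x_iZ_i\Big\|>\eps\mu\Big]\le 8d\,e^{-\mu/K}.
\]
\end{itemize}
\end{theorem}

The case $d=1$ is a Chernoff bound for linear functions with coefficients in $[0,1]$. Larger $d$ gives spectral bounds of the kind that Harvey and Olver~\cite{HO14} proved for one matroid. The algorithm does not see the $Z_i$, and it does not need a decomposition of $x$ into independent sets. We know of no earlier algorithm for two general matroids that gives such guarantees in polylogarithmically many rounds.

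Our first application treats matroid, packing and covering constraints together.

\begin{theorem}\label{thm:opt}
There is a number $K'=\poly(\log n,1/\eps)$ for which the following holds. Let $w\in\R^n_+$, $\A\in[0,1]^{m\times n}$, $\C\in[0,1]^{m'\times n}$ and $s=n+m+m'$, and let all entries of $b$ and $b'$ be at least $K'\ln s$. Suppose some common independent set $O$ satisfies $\A\one_O\le b$ and $\C\one_O\ge b'$, and let $\OPT$ be the largest weight of such a set. A randomized algorithm returns a common independent set $I$ with the following properties:
\begin{itemize}
\item The parallel time and the number of rounds are $\poly(\log s,1/\eps)$, and the work is $(s/\eps)^{O(1/\eps)}$;
\item $\E[w(I)]\ge(1-\eps)\OPT$;
\item With probability at least $1-n^{-9}$, we have $\A\one_I\le b$ and $\C\one_I\ge(1-\eps)b'$.
\end{itemize}
\end{theorem}

Our second application is a parallel counterpart of the approximation scheme of Arndt et al.~\cite{AMPSZ26}.

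\begin{theorem}\label{thm:color}
Suppose that $V$ can be partitioned into $\chi$ independent sets of $M_1$, and also into $\chi$ independent sets of $M_2$. A randomized algorithm with $\poly(\log n,1/\eps)$ rounds and $\poly(n,1/\eps)$ work partitions $V$ into at most $(1+\eps)\chi+\poly(\log n,1/\eps)$ common independent sets, with probability $1-O(n^{-8})$.
\end{theorem}

For example, in the setting of Rota's basis conjecture, it covers $r$ disjoint bases of a rank-$r$ matroid by $(1+\eps)r+\poly(\log r,1/\eps)$ rainbow independent sets. For fixed $\eps$, all three algorithms are $\mathbf{RNC}$ algorithms when the rank functions are in $\mathbf{NC}$. An independence oracle would not suffice: with it, even a constant-factor approximation for one matroid needs $\widetilde\Omega(n^{1/3})$ rounds~\cite{KUW88,BRS19}.

The results have two limitations. First, the degrees of our polynomials are large, and the tail bound is weaker than the sequential one in~\cite{CVZ11}, whose exponent does not depend on $n$. Second, Theorem~\ref{thm:round} does not preserve the multilinear extension of a submodular function. No rounding for two matroids can do so. On a $4$-cycle, let $f$ count how many of the two perfect matchings a set meets. Its multilinear extension is $3/2$ at $x=\one/2$, while every matching has value at most $1$.

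\section{Preliminaries}

{\bf Basic notation.} We write $\one_A$ for the indicator vector of $A$, and $x(A)=\sum_{i\in A}x_i$. Vector inequalities are coordinate-wise. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The identity matrix is $\I$, and $C$ denotes a sufficiently large absolute constant.

\medskip
{\bf Matroids.} We delete all loops. A vector $x\ge0$ lies in the polytope $P$ of a matroid with rank function $r$ if and only if $x(F)\le r(F)$ for every flat $F$. There are at most $n^k$ flats of rank $k$. For $w\in\R^n$ with distinct entries, $\gr(w)$ is the indicator vector of the Greedy solution:
\[
\gr_i(w)=1\iff w_i>0\ \text{ and }\ i\notin\mathrm{span}\{j: w_j>w_i\}.
\]
It maximizes $\langle w,\cdot\rangle$ over $P$. It is computed in one round, by querying the ranks of all prefixes of the sorted order~\cite{KUW88}.

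\medskip
{\bf Model.} We use a PRAM with access to the oracles, and we describe the algorithms with real arithmetic and exact samples. Every matrix whose inverse or square root we compute has polynomially bounded condition number. These operations therefore take polylogarithmic time to inverse polynomial accuracy, and errors of this size are absorbed by the additive error terms in the analysis.

\medskip
{\bf Gaussian analysis.} Let $G$ be a standard Gaussian vector. We use the Poincar\'e inequality $\mathrm{Var}\,u(G)\le\E\|\nabla u(G)\|^2$, and two facts about a function $f_k$ that lies in the span of the Hermite polynomials of degree exactly $k$~\cite[Chapters 4 and 5]{Jan97}.
\begin{itemize}
\item[(G1)] For $q\ge2$, we have $\|f_k(G)\|_q\le(q-1)^{k/2}\|f_k(G)\|_2$.
\item[(G2)] Let $g$ be a standard Gaussian vector that is jointly Gaussian with $G$, and let $\Theta=\E[Gg^\top]$. Then $\E[f_k(G)\mid g]$ has Hermite degree exactly $k$ in $g$ (or is zero), and its $L^2$ norm is at most $\|\Theta\|^k\|f_k(G)\|_2$.
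\end{itemize}
We also use the following consequence of Burkholder's inequality~\cite{Bur88}: martingale differences $e_t$ satisfy $\|\sum_te_t\|_q\le q(\sum_t\|e_t\|_q^2)^{1/2}$ for $q\ge2$.

\medskip
{\bf Matrix tail bounds.} Let $Y_k$ be symmetric $d\times d$ matrices. If they are independent and centered, with $\|Y_k\|\le1$ and $\|\sum_k\E Y_k^2\|\le v$, the matrix Bernstein inequality~\cite{Tro12} gives
\[
\Pr\big[\|\textstyle\sum_kY_k\|\ge t\big]\le2d\exp\big(-t^2/(2v+2t/3)\big).
\]
Suppose instead that $Y_k$ is determined by the past, $\gamma_k$ is a standard normal variable independent of the past, and $\|\sum_kY_k^2\|\le v$ always. Then the master tail bound of~\cite{Tro11} gives $\Pr[\|\sum_k\gamma_kY_k\|\ge t]\le2de^{-t^2/2v}$.

We call a random vector $X$ a \emph{Gaussian sum with variance $\sigma^2$} if $X=\sum_tB_tg_t$, where each $g_t$ is a standard Gaussian vector independent of the past, each matrix $B_t$ is determined by the past, and $\sum_t\|B_t\|^2\le\sigma^2$ always. Each $X_i$ then has mean zero and variance at most $\sigma^2$. For fixed symmetric $d\times d$ matrices $Z_i$, we have
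\begin{equation}\label{eq:gauss}
\Pr\Big[\Big\|\sum_iX_iZ_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2\sigma^2\|\sum_iZ_i^2\|}\Big).
\end{equation}
To see this, reveal the coordinates of each $g_t$ one at a time. The squares of their matrix coefficients sum to $\sum_{i,j}(B_tB_t^\top)_{ij}Z_iZ_j\preceq\|B_t\|^2\sum_iZ_i^2$.

\section{Random steps in one matroid polytope}

In this section we fix one matroid, with polytope $P$. For $\theta\in\R^n$ and a standard Gaussian vector $G$, let
\[
\pi(\theta)=\E[\gr(\theta+G)]\in P,\qquad H(\theta)=\nabla\pi(\theta)=\E[\gr(\theta+G)\,G^\top].
\]
The last equality is Gaussian integration by parts. Both quantities can be estimated in one round, by sampling.

\begin{lemma}\label{lem:hessian}
The matrix $H=H(\theta)$ is symmetric, its off-diagonal entries are non-positive, and its row sums are non-negative. Moreover, $\pi_i(1-\pi_i)/2\le H_{ii}\le1/2$. In particular, every row has $\ell_1$ norm at most $1$, and $\|H\|\le1$.
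\end{lemma}
\begin{proof}
The map $\pi$ is the gradient of $\theta\mapsto\E\max_{y\in P}\langle\theta+G,y\rangle$, so $H$ is symmetric. Increasing $w_j$ cannot bring an element $i\ne j$ into $\gr(w)$. Increasing all weights by the same amount cannot remove an element. This gives the signs.

For $w=\theta+G$, let $t_i$ be the least $t\ge0$ such that $i$ is not spanned by $\{j\ne i:w_j>t\}$. Almost surely, $i$ is selected if and only if $w_i>t_i$. The threshold $t_i$ does not depend on $G_i$. It is $1$-Lipschitz in $G$ for the $\ell_\infty$ norm, and hence for the $\ell_2$ norm. Let $\Phi$ and $\varphi$ be the normal distribution function and density, and let $u=\Phi(\theta_i-t_i)$. Then $\pi_i=\E u$ and $H_{ii}=\E\varphi(\theta_i-t_i)\le0.4$. We have $\Phi(t)(1-\Phi(t))\le\frac12e^{-t^2/2}\le1.3\varphi(t)$. Together with the Poincar\'e inequality, this gives
\[
\pi_i(1-\pi_i)=\E[u(1-u)]+\mathrm{Var}\,u\le1.3H_{ii}+\E\varphi(\theta_i-t_i)^2\le1.7H_{ii}.\qedhere
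\]
\end{proof}

Next we show how to represent a given point of $P$, up to a small error in every coordinate.

\begin{lemma}\label{lem:calibrate}
Given $y\in P$, $\eta\in(0,1)$ and $\ell\ge\ln n$, we can compute $\theta$ with $\|\pi(\theta)-y\|_\infty\le\eta$ using $\poly(\ell/\eta)$ calls to $\gr$. The failure probability is at most $\poly(n\ell/\eta)e^{-\ell}$.
\end{lemma}
\begin{proof}
We obtain error $5\eta$, and the lemma follows by rescaling $\eta$. Let $R=\sqrt{2\ln(4n/\eta)}$, so that $\Pr[\|G\|_\infty\ge R]\le\eta/2$. Start with $\theta=-R\one$. In each iteration, estimate $\pi(\theta)$ from $\lceil\ell/\eta^2\rceil$ samples, and add $\eta$ to every $\theta_i$ whose estimate is below $y_i-3\eta$. We say that these coordinates are raised and the others are skipped. By Hoeffding's inequality, we may assume that all estimates have error at most $\eta$.

By Lemma~\ref{lem:hessian}, an iteration changes each $\pi_i$ by at most $\eta$. It does not decrease $\pi_i$ if $i$ is raised, and it does not increase $\pi_i$ if $i$ is skipped. By induction we obtain three invariants:
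\begin{itemize}
\item[(a)] If $i$ has ever been raised, then $\pi_i\le y_i-\eta$.
\item[(b)] If $i$ has never been raised, then $\pi_i\le\eta$.
\item[(c)] If $i$ has ever been skipped, then $\pi_i\ge y_i-5\eta$.
\end{itemize}
It remains to show that every coordinate is soon skipped. Let $A_s=\{i:\theta_i\ge s\}$, and consider $s\ge R$. If $\|G\|_\infty<R$, the set $\{i:\theta_i+G_i>s-R\}$ contains $A_s$ and is contained in $A_{s-2R}$. Its weights are positive, so Greedy selects at least $r(A_s)\ge y(A_s)$ of its elements. By (a),
\[
\sum_{i\in A_{s-2R}}\pi_i\ge\Big(1-\frac\eta2\Big)y(A_s)\ge\sum_{i\in A_s}\pi_i+\frac\eta2|A_s|.
\]
Thus $|A_{s-2R}|\ge(1+\eta/2)|A_s|$, which implies $\max_i\theta_i=O(R\ln n/\eta)$. No coordinate is raised more than $O(R\ln n/\eta^2)$ times, and we stop after one more iteration than this bound.
\end{proof}

The last lemma of this section describes the effect of revealing part of the noise.

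\begin{lemma}\label{lem:step}
Let $\ell\ge2$, and let $\Theta$ be an $n\times n$ matrix with $\|\Theta\|\le\rho\le1/(2\sqrt\ell)$. For independent standard Gaussian vectors $g$ and $G$, we have
\[
\E_G\big[\gr(\theta+\Theta g+(\I-\Theta\Theta^\top)^{1/2}G)\big]=\pi(\theta)+H(\theta)\Theta g+e(g),
\]
where $\E e_i(g)=0$ and $\|e_i(g)\|_\ell\le2\ell\rho^2$ for every $i$.
\end{lemma}
\begin{proof}
The vector $G'=\Theta g+(\I-\Theta\Theta^\top)^{1/2}G$ is standard Gaussian, and $\E[G'g^\top]=\Theta$. Expand $\gr_i(\theta+G')$ in Hermite polynomials. The components of degree $0$ and $1$ are $\pi_i(\theta)$ and $(H(\theta)G')_i$, and every component has $L^2$ norm at most $1$. Now condition on $g$. By (G2) and (G1), the components of degree $k\ge2$ have total $L^\ell$ norm at most $\sum_{k\ge2}(\sqrt\ell\rho)^k\le2\ell\rho^2$.
\end{proof}

\section{Coupling the walks in two matroid polytopes}

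{\bf High level overview of the approach.}
Suppose we want the point in $P_a$ to move by a vector $v$, and let $L_a$ be the matrix of Lemma~\ref{lem:hessian}. If we perturb the weights by $(L_a+\nu\I)^{-1}v$, the first-order motion is $v-Q_av$, where $Q_a=\nu(L_a+\nu\I)^{-1}$. So we need many directions in which both $Q_1$ and $Q_2$ are small. There are two cases. If one of the matrices is far from the Laplacian of a perfect matching, counting dimensions is enough. Otherwise the two matchings form alternating paths and cycles, and we use vectors that vary slowly along them.

\begin{lemma}\label{lem:spectral}
Let $L_1,L_2$ be symmetric $m\times m$ matrices with non-positive off-diagonal entries, non-negative row sums, and diagonal entries at least $\kappa_0>0$. Let $T\ge2$ be an integer and $\nu=\kappa_0/(40T^3)$. Define
\[
Q_a=\nu(L_a+\nu\I)^{-1},\qquad B=(\I+T^2(Q_1+Q_2))^{-1}.
\]
Then $\|B\|\le1$, $\|Q_aB\|\le1/(2T)$ for $a=1,2$, and $\|B\|_F^2\ge m/(12000\,T)$.
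\end{lemma}
\begin{proof}
Each $L_a$ is positive semidefinite, so $0\preceq Q_a\preceq\I$ and $\|B\|\le1$. Moreover,
\[
\|Q_aB\|^2\le\|B(Q_1+Q_2)B\|\le\max_{q\ge0}\frac q{(1+T^2q)^2}=\frac1{4T^2}.
\]
We will find a subspace of dimension at least $m/(96T)$ on which
\begin{equation}\label{eq:small}
v^\top Q_av\le5\|v\|^2/T^2\qquad\text{for }a=1,2.
\end{equation}
Then $B$ has that many eigenvalues that are at least $1/11$, and the lemma follows.

Let $D_a$ be the diagonal of $L_a$, and let $W_a=\I-D_a^{-1/2}L_aD_a^{-1/2}$. This matrix is symmetric and has trace $0$. It is similar to the substochastic matrix $\I-D_a^{-1}L_a$, so its eigenvalues lie in $[-1,1]$. Define $\gamma_a\ge0$ by $\tr W_a^2=(1-\gamma_a)m$.

\medskip
\emph{Case 1: $\gamma_1+\gamma_2\ge1/(12T)$.} Let $\lambda=1/(192T)$, and let $n_a$ be the number of eigenvalues of $W_a$ above $1-\lambda$. We have
\[
n_a(1-\lambda)\le\tfrac14\tr(\I+W_a)^2=\big(\tfrac12-\tfrac{\gamma_a}4\big)m,
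\]
and thus $n_a\le(1/2-\gamma_a/4+\lambda)m$. Let $E_a$ consist of the vectors $v=D_a^{1/2}u$, where $u$ is in the span of the remaining eigenvectors. Then
\[
\dim(E_1\cap E_2)\ge m-n_1-n_2\ge\frac m{48T}-2\lambda m=\frac m{96T}.
\]
For $v=D_a^{1/2}u\in E_a$ we can write $v=L_az$, where $z=D_a^{-1/2}(\I-W_a)^+u$ and ${}^+$ denotes the pseudoinverse. Therefore
\[
v^\top Q_av\le\nu\,z^\top L_az=\nu\,u^\top(\I-W_a)^+u\le\frac{\nu}{\kappa_0\lambda}\|v\|^2\le\frac5{T^2}\|v\|^2.
\]

\emph{Case 2: $\gamma_1+\gamma_2<1/(12T)$.} Fix $a$, and let $p=\I-D_a^{-1}L_a$. Call $\{i,j\}$ an $a$-pair if $p_{ij}>1/2$ and $p_{ji}>1/2$. The $a$-pairs form a matching. Let $u_a$ be the number of indices that it leaves unmatched. We always have $p_{ij}p_{ji}\le(p_{ij}+p_{ji})/2$. If $\{i,j\}$ is not an $a$-pair, we have $p_{ij}p_{ji}\le(p_{ij}+p_{ji})/3$. Summing over ordered pairs,
\[
(1-\gamma_a)m=\sum_{i,j}p_{ij}p_{ji}\le m-u_a/3.
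\]
Thus $u_1+u_2<m/(4T)$. The union of the two matchings consists of even cycles, possibly of length two, and of $(u_1+u_2)/2<m/(8T)$ paths, counting isolated vertices as paths.

Let $\Pi_a$ be the orthogonal projection onto the span of the vectors $\one_i-\one_j$, over all $a$-pairs. An $a$-pair has $|(L_a)_{ij}|>\kappa_0/2$, so diagonal dominance gives $L_a\succeq\kappa_0\Pi_a$. It follows that
\begin{equation}\label{eq:pairs}
Q_a\preceq\nu(\kappa_0\Pi_a+\nu\I)^{-1}\preceq(\nu/\kappa_0)\I+(\I-\Pi_a).
\end{equation}

We now construct vectors with disjoint supports. For each cycle with fewer than $2T$ vertices, take the vector that alternates between $1$ and $-1$ on it. This vector is fixed by both projections. From every other component, cut as many disjoint segments of $2T$ consecutive vertices as possible. For each segment, take the vector $v$ whose $t$-th entry on the segment is $(-1)^t\min\{t,2T-1-t\}$, for $0\le t<2T$. Its squared norm is $(T-1)T(2T-1)/3\ge T^3/4$.

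Since $v$ vanishes at both ends of the segment, $(\I-\Pi_a)v$ is supported on the $a$-pairs inside the segment. There are at most $T$ of them, and each contributes $(v_i+v_j)^2/2\le1/2$ to the squared norm. Hence $\|(\I-\Pi_a)v\|^2\le2\|v\|^2/T^2$. The supports are disjoint both before and after applying $\I-\Pi_a$, so this inequality holds on the span of all our vectors. By \eqref{eq:pairs}, the span satisfies \eqref{eq:small}.

A cycle with $k$ vertices contributes at least $k/(4T)$ vectors, and a path contributes at least $k/(4T)-1$. The dimension of the span is therefore at least $m/(8T)$.
\end{proof}

The walk is shown in Algorithm~\ref{alg:walk}. Superscripts $a\in\{1,2\}$ refer to the matroid $M_a$. Besides the points $y^a_t\in P_a$, the algorithm keeps a guide $z_t$ that both points follow. A coordinate of the guide stops when it comes close to $0$ or $1$. After that, we no longer require the two points to agree in this coordinate. Given $\delta\in(0,1/2)$ and an integer $\ell\ge\max\{2,\ln n\}$, we set
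\[
\kappa=\frac{\delta^2}8,\quad T=\Big\lceil\frac{C\ell^2}{\kappa^2}\Big\rceil,\quad\nu=\frac\kappa{160T^3},\quad\alpha=\frac{\kappa\nu^2}{C\ell^3T},\quad S=\Big\lceil\frac{24000\,T\ell}{\alpha^2}\Big\rceil,\quad\eta=\frac\kappa{16S}.
\]
All of these are $\poly(\ell/\delta)$ or the inverse of such a quantity. The matrices $L_a$ in the algorithm satisfy the hypotheses of Lemma~\ref{lem:spectral} with $\kappa_0=\kappa/4$, whatever the estimates are. Matrices indexed by $V_t$ are padded with zeros when they act on $\R^n$.

\begin{algorithm}[ht]
\caption{Coupled walk from $z\in P_1\cap P_2$. The index $a$ ranges over $\{1,2\}$.}\label{alg:walk}
\begin{algorithmic}[1]
\State $z_0,\ y^1_0,\ y^2_0\gets z$
\For{$t\gets0$ to $S-1$}
\State $V_t\gets\{i:2\kappa<z_{t,i}<1-2\kappa\}$
\State Find $\theta^a_t$ with $\|\pi^a(\theta^a_t)-y^a_t\|_\infty\le\eta$, using Lemma~\ref{lem:calibrate}\label{line:cal}
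\State $\hat H^a\gets$ a symmetric estimate of $H^a_t=H^a(\theta^a_t)$ with entry-wise error at most $\nu/(4nT)$\label{line:est}
\State $(L_a)_{ij}\gets\min\{0,\hat H^a_{ij}\}$ for distinct $i,j\in V_t$
\State $(L_a)_{ii}\gets\max\{\hat H^a_{ii},\ \kappa/4,\ \sum_{j\in V_t\setminus\{i\}}|(L_a)_{ij}|\}$ for $i\in V_t$
\State $B_t\gets$ the matrix $B$ of Lemma~\ref{lem:spectral}, and $\Theta^a_t\gets\alpha(L_a+\nu\I)^{-1}B_t$
\State Draw a standard Gaussian vector $g_t$, and set $z_{t+1}\gets z_t+\alpha B_tg_t$
\State $y^a_{t+1}\gets$ average over $\lceil\ell/\eta^2\rceil$ samples $G$ of $\gr^a\big(\theta^a_t+\Theta^a_tg_t+(\I-\Theta^a_t(\Theta^a_t)^\top)^{1/2}G\big)$\label{line:avg}
\EndFor
\State \Return $J=\{i:z_{S,i}\ge1-2\kappa,\ y^1_{S,i}\ge1-\delta,\ y^2_{S,i}\ge1-\delta\}$
\end{algorithmic}
\end{algorithm}

\medskip
{\bf Analysis of the number of iterations.} We first show that $S$ iterations are enough. We define $V_S$ in the same way as the other sets $V_t$.

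\begin{lemma}\label{lem:stop}
We have $\Pr[V_S\ne\emptyset]\le2ne^{-\ell}$.
\end{lemma}
\begin{proof}
Let $\phi(u)=\max\{0,1-(u-1/2)^2\}$. Let $u\in[0,1]$, and let $\gamma$ be a centered Gaussian with variance $s^2\le1/100$. The truncation in $\phi(u+\gamma)$ matters only when $|\gamma|>1/2$, and then it adds at most $4\gamma^2\le16\gamma^4$. Thus
\[
\E\phi(u+\gamma)\le\phi(u)-s^2+48s^4\le\phi(u)-s^2/2.
\]
Let $\Lambda_t=\sum_{i\in V_t}\phi(z_{t,i})\le|V_t|$, and note that $V_{t+1}\subseteq V_t$. The variances of the coordinates of $\alpha B_tg_t$ sum to $\alpha^2\|B_t\|_F^2$. By Lemma~\ref{lem:spectral}, we get $\E\Lambda_{t+1}\le(1-\alpha^2/(24000\,T))\E\Lambda_t$. Hence $\E\Lambda_S\le ne^{-\ell}$. If $V_S\ne\emptyset$, then $\Lambda_S\ge3/4$.
\end{proof}

{\bf Analysis of the rounding error.}

\begin{lemma}\label{lem:walk}
Algorithm~\ref{alg:walk} uses $\poly(\ell/\delta)$ rounds and $\poly(n\ell/\delta)$ work, and $(1-\delta)\one_J\in P_1\cap P_2$. There are Gaussian sums $X^-$ and $X^+$ with variance $\sigma^2=\poly(\ell/\delta)$ such that, except with probability $\zeta=\poly(n\ell/\delta)e^{-\ell}$,
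\begin{equation}\label{eq:sandwich}
z-\delta\one+X^-\ \le\ \one_J\ \le\ z+\delta\one+X^+.
\end{equation}
\end{lemma}
\begin{proof}
The resource bounds follow from the choice of parameters. Line~\ref{line:est} needs $\poly(n\ell/\delta)$ samples, all taken in one round. Each $y^a_{t+1}$ is an average of independent sets, so $y^a_t\in P_a$ for all $t$. This gives $(1-\delta)\one_J\in P_a$.

Let $\rho=\alpha/\nu$, so that $\|\Theta^a_t\|\le\rho$. Let $\xi^a_t=H^a_t\Theta^a_tg_t$, and let $e^a_t$ be the remainder from Lemma~\ref{lem:step}. Writing $H^a_t[V_t]$ for the principal submatrix, on the coordinates in $V_t$ we have
\begin{equation}\label{eq:defect}
\xi^a_t=\alpha B_tg_t+\alpha\Delta^a_tg_t,\qquad\text{where }\ \Delta^a_t=-Q_aB_t+(H^a_t[V_t]-L_a)(L_a+\nu\I)^{-1}B_t.
\end{equation}
Call step $t$ \emph{accurate} if $\|\Delta^a_t\|\le1/T$ for both values of $a$. This is determined before $g_t$ is drawn. Except with probability $\poly(n\ell/\delta)e^{-\ell}$, the following hold for all $t$ and $a$:
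\begin{itemize}
\item[(E1)] Lines~\ref{line:cal} and~\ref{line:est} succeed, and the average on line~\ref{line:avg} is within $\eta$ of its expectation over $G$ in every coordinate.
\item[(E2)] $\|\sum_{s<t}e^a_s\|_\infty\le\kappa/8$.
\item[(E3)] $\|\sum_{s<t,\ s\text{ accurate}}\alpha\Delta^a_sg_s\|_\infty\le\kappa/4$.
\item[(E4)] $\|\alpha B_tg_t\|_\infty\le\kappa$, and $V_S=\emptyset$.
\end{itemize}
Here (E1) follows from Lemma~\ref{lem:calibrate} and standard tail bounds. For (E2), the $e^a_s$ are martingale differences. By Lemma~\ref{lem:step} and Burkholder's inequality, each coordinate of the sum has $L^\ell$ norm at most
\[
2\ell^2\rho^2\sqrt S=2\ell^2\cdot\frac\alpha{\nu^2}\cdot O(\sqrt{T\ell})=O(\kappa/C),
\]
and we apply Markov's inequality to the $\ell$-th power. The sum in (E3) is a Gaussian sum with variance $S\alpha^2/T^2=O(\kappa^2/(C\ell))$, so we apply \eqref{eq:gauss} with $d=1$ to each coordinate. Finally, (E4) follows from $\|B_t\|\le1$ and Lemma~\ref{lem:stop}.

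Assume (E1)--(E4). By (E1), the increment $y^a_{t+1}-y^a_t$ is within $2\eta$ of $\xi^a_t+e^a_t$ in every coordinate. Together with (E2), this gives
\begin{equation}\label{eq:track}
\Big\|y^a_t-z-\sum_{s<t}\xi^a_s\Big\|_\infty\le\frac\kappa8+2S\eta=\frac\kappa4.
\end{equation}

We show by induction that every step is accurate. Suppose that the steps before $t$ are accurate. By \eqref{eq:defect}, \eqref{eq:track} and (E3),
\begin{equation}\label{eq:close}
|y^a_{t,i}-z_{t,i}|\le\kappa/2\qquad\text{whenever $i\in V_s$ for all $s<t$.}
\end{equation}
For $i\in V_t$, it follows that $\pi^a_i(\theta^a_t)\in[\kappa,1-\kappa]$. By Lemma~\ref{lem:hessian}, the matrix $H^a_t[V_t]$ has non-positive off-diagonal entries, is diagonally dominant, and has diagonal entries at least $\kappa/4$. Hence $L_a$ differs from it by at most $\nu/(4nT)$ in each off-diagonal entry and at most $\nu/(4T)$ in each diagonal entry. So $\|H^a_t[V_t]-L_a\|\le\nu/(2T)$. By \eqref{eq:defect} and Lemma~\ref{lem:spectral}, step $t$ is accurate.

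Let $U_t=\{i:z_{t,i}\ge1-2\kappa\}$ and $U=U_S$. By (E4), we have $\|\one_U-z_S\|_\infty\le2\kappa$. With $X^+=z_S-z=\sum_t\alpha B_tg_t$, the upper bound in \eqref{eq:sandwich} follows from $J\subseteq U$.

For the lower bound, define $D^a_i=\sum_{t<S:\,i\in U_t}\xi^a_{t,i}$. This is zero for $i\notin U$. For $i\in U$, apply \eqref{eq:close} at the first time $t$ with $i\in U_t$, and apply \eqref{eq:track} at the times $t$ and $S$. We obtain $1-y^a_{S,i}\le3\kappa-D^a_i$. If $i\in U\setminus J$, then one of the two non-negative numbers $1-y^a_{S,i}$ exceeds $\delta$. Therefore
\[
\one_J\ \ge\ \one_U-\frac{6\kappa}\delta\one+\frac{D^1+D^2}\delta\ \ge\ z-\delta\one+X^-,\qquad\text{where }\ X^-=X^++\frac{D^1+D^2}\delta.
\]
The set $U_t$ is determined before $g_t$ is drawn, and $\|H^a_t\Theta^a_t\|\le\rho$. Thus $X^-$ and $X^+$ are Gaussian sums with variance $\sigma^2=9S\rho^2/\delta^2=\poly(\ell/\delta)$.
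\end{proof}

\section{Rounding with two matroid constraints}

In this section we prove Theorem~\ref{thm:round}. Lemma~\ref{lem:walk} leaves two tasks. Its error is additive, so we first remove small coordinates. Its output is only nearly independent, so we delete a few elements at the end. Independent sampling does both, as shown in Algorithm~\ref{alg:round}. We assume $\eps\le1/16$ and prove the theorem with $7\eps$ in place of $\eps$. We set
\[
\ell=\lceil C'\ln(n/\eps)\rceil,\qquad N=\lceil\ell/\eps^2\rceil,\qquad\delta=\eps/(6N).
\]
We choose the constant $C'$ large enough that the parameters of Lemma~\ref{lem:walk} satisfy $\zeta\le n^{-12}$ and $\max\{\zeta,\sigma\sqrt\zeta\}\le\delta$.

\begin{algorithm}[ht]
\caption{Algorithm for rounding $x\in P_1\cap P_2$.}\label{alg:round}
\begin{algorithmic}[1]
\State Draw sets $R_1,\dots,R_N$, each containing each $i$ independently with probability $(1-\eps)x_i$
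\State $z\gets\frac1N\sum_k\one_{R_k}$, and restrict both matroids to the support $W$ of $z$
\State $J\gets$ the output of Algorithm~\ref{alg:walk} on $z$
\State Obtain $J'$ from $J$ by deleting each element independently with probability $\eps$
\State \Return $I=J'$ if $J'$ is independent in both matroids, and $I=\emptyset$ otherwise
\end{algorithmic}
\end{algorithm}

If $z\notin P_1\cap P_2$, Algorithm~\ref{alg:walk} still runs for its fixed number of rounds and returns a subset of $W$.

\begin{lemma}\label{lem:sparsify}
We have $\Pr[z\notin P_1\cap P_2]\le\min\{n^{-12},\eps/(4N)\}$. The same bound holds conditionally on $i\in R_1$, for any $i$ with $x_i>0$.
\end{lemma}
\begin{proof}
Let $F$ be a flat of rank $k\ge1$ in either matroid. Then $Nz(F)$ is a sum of independent Bernoulli variables with mean at most $(1-\eps)Nk$. Even if one of them is fixed to $1$, the event $z(F)>k$ requires the others to exceed their mean by $\eps Nk/2$. By Bernstein's inequality, this has probability at most $e^{-\eps^2Nk/10}\le e^{-\ell k/10}$. We sum over $k$ and over the at most $2n^k$ flats of rank $k$.
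\end{proof}

\begin{lemma}\label{lem:cleanup}
If $(1-\delta)\one_J\in P_1\cap P_2$, then $J'$ is independent in both matroids except with probability $2ne^{-\eps/\delta}=2ne^{-6N}$.
\end{lemma}
\begin{proof}
Fix one matroid. Delete each element of $J$ at rate $1$, for time $-\ln(1-\eps)\ge\eps$. Let $A$ be the current set, and let $A'$ be the union of the circuits in $A$. The nullity of $A$ is $|A|-r(A)=|A'|-r(A')\le\delta|A'|$. Deleting an element of $A'$ lowers the nullity by one. So the nullity drops at a rate of at least $1/\delta$ times its current value, and its final expectation is at most $ne^{-\eps/\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The output is always a common independent set, and the resource bounds follow from Lemma~\ref{lem:walk}. Let $\mathcal G$ be the event that $z\in P_1\cap P_2$, that \eqref{eq:sandwich} holds, and that $I=J'$. By Lemmas~\ref{lem:walk}, \ref{lem:sparsify} and~\ref{lem:cleanup}, it has probability at least $1-n^{-10}$.

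\emph{Marginals.} Fix $z\in P_1\cap P_2$ and $i\in W$, so that $z_i\ge1/N$. Taking expectations in \eqref{eq:sandwich}, and using Cauchy--Schwarz on the event where it fails, we get
\[
\big|\Pr[i\in J\mid z]-z_i\big|\le\delta+\sigma\sqrt\zeta+\zeta\le3\delta\le\eps z_i/2.
\]
By Lemma~\ref{lem:cleanup}, it follows that $(1-2\eps)z_i\le\Pr[i\in I\mid z]\le(1+\eps/2)z_i$. For any other $z$, we have $\Pr[i\in I\mid z]\le Nz_i$. By Lemma~\ref{lem:sparsify} and symmetry among the sets $R_k$, the points $z\notin P_1\cap P_2$ contribute at most $\eps x_i/(4N)$ to $\E z_i=(1-\eps)x_i$. Hence $(1-4\eps)x_i\le\Pr[i\in I]\le x_i$.

\emph{Concentration.} Write $Z(y)=\sum_iy_iZ_i$, and note that $y\le y'$ implies $Z(y)\preceq Z(y')$. By matrix Bernstein, except with probability $2de^{-\Omega(\eps^2\mu)}$,
\[
\|Z(z)-(1-\eps)Z(x)\|\le\eps\mu.
\]
Fix such a $z$ in $P_1\cap P_2$. Since $\one_W\le Nz$, we have $\|\sum_{i\in W}Z_i^2\|\le\|Z(\one_W)\|\le2N\mu$. By \eqref{eq:gauss}, both $\|Z(X^-)\|$ and $\|Z(X^+)\|$ are at most $\eps\mu$, except with probability $4d\exp(-\eps^2\mu/(4N\sigma^2))$. In that case \eqref{eq:sandwich} gives
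\[
\|Z(\one_J)-Z(z)\|\le2\delta N\mu+\eps\mu\le2\eps\mu.
\]
In particular, $\|Z(\one_J)\|\le2\mu$. By matrix Bernstein again, $\|Z(\one_{J\setminus J'})\|\le3\eps\mu$ except with probability $2de^{-\Omega(\eps\mu)}$. If $\mathcal G$ holds and none of these exceptions occurs, then $\|Z(\one_I)-Z(x)\|\le7\eps\mu$. The exceptions have total probability at most $8de^{-\mu/K}$ for some $K=\poly(\log n,1/\eps)$.
\end{proof}

\section{Optimization with matroid, packing and covering constraints}

In this section we prove Theorem~\ref{thm:opt}. We may assume that $\eps$ is smaller than a suitable constant. We scale the rows so that all right-hand sides are $1$; the entries of $\A$ remain at most $1$. We treat the objective as one more row of $\C$, by guessing its value. Let $\mathcal Q=\{y\in P_1\cap P_2:\A y\le\one\}$.

\begin{lemma}\label{lem:lp}
Suppose that some $x^*\in\mathcal Q$ satisfies $\C x^*\ge\one$. With probability at least $1-\eps s^{-20}$, we can find $x\in(1+O(\eps))\mathcal Q$ with $\C x\ge\one$, using $\poly(\log s,1/\eps)$ rounds and $(s/\eps)^{O(1/\eps)}$ work.
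\end{lemma}

{\bf High level overview of the approach.}
Young's algorithm~\cite{You01} increases the variables multiplicatively, and it balances a potential for the packing constraints against one for the covering constraints. We add a potential for each matroid, defined by a random first-fit process. The prices of this process can jump during a multiplicative step. As in~\cite{ENV19}, we therefore evaluate them after a hypothetical full step, which never underestimates the cost of the actual step.

\medskip
{\bf The matroid potential.} Let $\lambda=\eps^{-1}\ln(2s/\eps)$ and $q=\lambda/\eps$. Let $h$ be the least integer with $\eps(1+\eps)^h\ge e^{(1+9\eps)\lambda}$, so that $h=(1+O(\eps))q$. Fix a matroid and a sequence $\omega$ of elements, with repetitions allowed. Scan $\omega$ greedily to form an independent set $I_0$. Scan the rejected subsequence to form $I_1$, and continue up to $I_{h-1}$. Let $I_h$ be the multiset that remains. This takes $h$ rounds. Let $h_i(\omega)$ be the least $k<h$ such that $I_k$ does not span $i$, or $h$ if there is none. Define
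\[
\psi(\omega)=n+\eps\sum_{k=0}^h(1+\eps)^k|I_k|.
\]
We use three properties.
\begin{itemize}
\item[$(F_1)$] Appending $i$ to $\omega$ increases $\psi$ by $\eps(1+\eps)^{h_i}$.
\item[$(F_2)$] If $\omega$ is a subsequence of $\omega'$, then $h_i(\omega)\le h_i(\omega')$. Indeed, a term is rejected exactly when the earlier terms span it. So at every level, the sequence scanned for $\omega$ is a subsequence of the one scanned for $\omega'$.
\item[$(F_3)$] For $y\in P$, we have $\sum_iy_i(1+\eps)^{h_i}\le\psi(\omega)$. Indeed, the left side equals $y(V)+\eps\sum_{k<h}(1+\eps)^k\,y(\{i:h_i>k\})$, and $I_k$ spans $\{i:h_i>k\}$.
\end{itemize}

We start with $x=0$ and an empty sequence. To \emph{pour} a vector $d\ge0$, we increase $x$ with velocity $d$ for one unit of time. During this time we append to $\omega$ the arrivals of independent Poisson processes, with rate $qd_i$ for element $i$. Define
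\[
\Psi=\sum_{a=1}^2\E\psi^a(\omega)+\sum_je^{\lambda(\A x)_j},\qquad p_i=\sum_{a=1}^2\E(1+\eps)^{h^a_i(\omega)}+\sum_j\A_{ji}e^{\lambda(\A x)_j}.
\]
The expectations are over the Poisson processes, so $\Psi$ and $p$ are determined by the list of poured vectors. By $(F_1)$, we have $\Psi'=\lambda\langle p,d\rangle$ while $d$ is poured. By $(F_3)$, we have $\langle p,y\rangle\le\Psi$ for all $y\in\mathcal Q$. Thus pouring a vector of $t\mathcal Q$ multiplies $\Psi$ by at most $e^{\lambda t}$.

The potential also certifies feasibility:
\begin{equation}\label{eq:feasible}
\ln\Psi\le(1+9\eps)\lambda\quad\Longrightarrow\quad x\in(1+O(\eps))\mathcal Q\subseteq2\mathcal Q.
\end{equation}
For the rows of $\A$ this is immediate. For each matroid, the choice of $h$ gives $\E|I_h|\le1$. Counting the terms of $\omega$ that lie in a non-empty set $A$, we get $qx(A)\le hr(A)+1\le(h+1)r(A)$.

\begin{algorithm}[ht]
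\caption{Algorithm for finding $x\in(1+O(\eps))\mathcal Q$ with $\C x\ge\one$.}\label{alg:lp}
\begin{algorithmic}[1]
\State $\tau\gets\eps/(2\lambda)$, and pour $(\eps/n)\one$
\While{the set $\mathcal U=\{j:(\C x)_j<1\}$ is not empty}
\State $\Gamma\gets\sum_{j\in\mathcal U}e^{-\lambda(\C x)_j}$, and $c_i\gets\sum_{j\in\mathcal U}\C_{ji}e^{-\lambda(1+\tau)(\C x)_j}$ for all $i$
\State Let $\tilde p$ be the value that $p$ would have after pouring $\tau x$
\State Let $\varrho_i=(\tilde p_i/\Psi)/(c_i/\Gamma)$, with $\varrho_i=\infty$ if $c_i=0$
\State Select every $i$ with $\varrho_i\le e^{3\eps}$ and no $i$ with $\varrho_i>e^{4\eps}$\label{line:select}
\State Pour $d$, where $d_i=\tau x_i$ if $i$ is selected and $d_i=0$ otherwise
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
We use Algorithm~\ref{alg:lp}.

\emph{Feasibility.} The first vector poured lies in $\eps\mathcal Q$, so after it we have $\ln\Psi\le\ln(2s)+\eps\lambda\le2\eps\lambda$. Consider an iteration. Since $d\le\tau x$, property $(F_2)$ gives $p\le\tilde p$ while $d$ is poured. Hence $\Psi_{\rm new}-\Psi\le\lambda\langle\tilde p,d\rangle$. We also have $\Gamma-\Gamma_{\rm new}\ge\lambda\langle c,d\rangle$. By the selection rule, every iteration except the last satisfies
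\[
\ln\frac{\Psi_{\rm new}}\Psi\le e^{4\eps}\,\frac{\Gamma-\Gamma_{\rm new}}\Gamma\le e^{4\eps}\ln\frac\Gamma{\Gamma_{\rm new}}.
\]
As long as $\mathcal U\ne\emptyset$, we have $e^{-\lambda}\le\Gamma\le s\le e^{\eps\lambda}$. So every iteration starts with $\ln\Psi\le(1+8\eps)\lambda$, and by \eqref{eq:feasible} with $x\in2\mathcal Q$. The last iteration adds at most $2\tau\lambda=\eps$ to $\ln\Psi$, so \eqref{eq:feasible} applies to the output. This argument does not use $x^*$.

\emph{Number of iterations.} Since $x\in2\mathcal Q$, we have $\langle\tilde p,x^*\rangle\le e^\eps\Psi$. We also have $\langle c,x^*\rangle\ge e^{-\eps}\Gamma$. Thus in every iteration some $i$ has $\varrho_i\le e^{2\eps}$. The ratio $\Psi/\Gamma$ is non-decreasing and lies between $1/s$ and $e^{O(\lambda)}$. Divide the iterations into $O(\lambda/\eps)$ phases, in each of which it changes by a factor of at most $e^\eps$. By $(F_2)$, each ratio $\tilde p_i/c_i$ is non-decreasing. So an element with $\varrho_i\le e^{2\eps}$ in the last iteration of a phase is selected throughout the phase. Since $\eps/n\le x_i\le2$, a phase has $O(\log(n/\eps)/\tau)$ iterations.

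\emph{Implementation.} Line~\ref{line:select} needs $\Psi$ and $\tilde p$ only up to a factor $e^{\eps/4}$. We estimate them by simulating the whole list of pourings afresh, many times in parallel. The sampled quantities are at least $1$ and at most $n+(1+\eps)^h(1+|\omega|)$. Here $(1+\eps)^h=(s/\eps)^{O(1/\eps)}$, and $|\omega|$ is Poisson with mean $O(qn)$. By Chebyshev's inequality, $(s/\eps)^{O(1/\eps)}$ samples make all the estimates correct with the required probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We guess the optimal value among the numbers $w_i(1+\eps)^k$, for $i\in V$ and $0\le k\le\log_{1+\eps}n$, and we also try omitting the objective. If $\OPT>0$, one of the guesses lies in $[\OPT/(1+\eps),\OPT]$. We run Algorithm~\ref{alg:lp} for all guesses in parallel, up to its iteration bound, and keep the largest guess for which it terminates. Scaling by $1-O(\eps)$ gives a point $x\in P_1\cap P_2$ that satisfies, in the original units,
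\[
\A x\le(1-\eps)b,\qquad\C x\ge(1-O(\eps))b',\qquad\langle w,x\rangle\ge(1-O(\eps))\OPT.
\]
We round $x$ using Theorem~\ref{thm:round}. The marginals give the bound on the weight. We apply the tail bound with $d=1$, taking $\mu=b_j$ for a packing row and $\mu=(\C x)_j\ge b'_j/2$ for a covering row. If $K'$ is a large enough multiple of $K$, a union bound over the rows gives the stated probability. Rescaling $\eps$ completes the proof.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:color}}

We follow the strategy of~\cite{AMPSZ26}: remove many random common independent sets, and control the density of every flat. We may assume that $\eps\le1/8$. We may also assume that $\chi\le n$ is known, since we can try all values in parallel. Let $K$ be as in Theorem~\ref{thm:round}, and let $c_0=40K\ln n/\eps^4$.

We maintain the set $U$ of uncovered elements and a number $c$ with $\one_U/c\in P_1\cap P_2$. Initially $U=V$ and $c=\chi$. While $c\ge c_0$, we perform the following stage. Round $x=\one_U/c$ independently $t=\lceil\eps c\rceil$ times in parallel, remove the resulting sets from $U$, and replace $c$ by $c'=c-(1-4\eps)t$. Note that $c'\ge(1-2\eps)c$.

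We check that a stage preserves the invariant. Let $F$ be a flat of rank $k\ge1$ in either matroid. It starts with at most $ck$ uncovered elements. If it ends with more than $c'k$, then the stage covers fewer than $(1-4\eps)tk$ of them. Reveal the $t$ sets one at a time, and let $Y_j\in[0,k]$ be the number of elements of $F$ that the $j$-th set newly covers. Once at most $c'k$ elements remain, define $Y_j=k$ instead. Before that point, the uncovered elements of $F$ have $x$-value between $(1-2\eps)k$ and $k$. We bound the probability that $\sum_jY_j<(1-4\eps)tk$ in two cases.
\begin{itemize}
\item Suppose that $k<4K/\eps$. By the marginal bound, each $Y_j$ has conditional mean at least $(1-3\eps)k$. The Azuma--Hoeffding inequality bounds the probability by $e^{-2\eps^2t}\le n^{-10k}$.
\item Suppose that $k\ge4K/\eps$. Apply the tail bound with $\mu=k$. Given the earlier sets, the probability that the $j$-th rounding satisfies its event $\mathcal G$ and has $Y_j<(1-3\eps)k$ is at most $8e^{-k/K}\le e^{-k/2K}$. If all the events $\mathcal G$ hold, a failure requires at least $\eps t$ such indices $j$. This has probability at most $2^te^{-\eps tk/2K}\le e^{-\eps tk/4K}\le n^{-10k}$.
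\end{itemize}
There are $O(\log n/\eps)$ stages, and together they use at most $\chi/(1-4\eps)\le2n$ sets. We take a union bound over the flats, the stages and the events $\mathcal G$. The invariant then holds throughout with probability $1-O(n^{-8})$.

When $c<c_0$, we round $\one_U/c_0$ independently $O(c_0\log n)$ times. By the marginal bound, these sets cover $U$ with probability at least $1-n^{-10}$. Finally, we assign each element to the first set that contains it. This gives a partition into $\chi/(1-4\eps)+O(c_0\log n)$ common independent sets, and rescaling $\eps$ proves the theorem. \qed

\end{document}
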